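\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hlam}{\widehat{\lambda}}
\newcommand{\hx}{\widehat{x}}

\title{2D Eigenvalue Problem: Short Proofs for Ritz Approximation,\\
Backward Error and the Minmax of Rayleigh Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Su and Bai based their Rayleigh quotient iteration for the 2D eigenvalue
problem of a Hermitian pair $(A,C)$ on an approximation theorem for 2D Ritz
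triplets. It concerns two-dimensional subspaces on which the projected pair is
uniformly indefinite and uniformly non-diagonal. We give a short proof, with
explicit constants, by reducing the projected problem to a real plane. We also
give short proofs of their backward error bounds ($A\neq0$) and of their
theorem on the minmax of two Rayleigh quotients. The backward error argument
yields an exact formula, which shows that their factor $\sqrt2$ is optimal.
\end{abstract}

{\small
\noindent\textbf{Key words.} 2D eigenvalue problem; Ritz triplet; backward
error; Rayleigh quotient.

\noindent\textbf{AMS subject classifications.} 65F15, 65K10
}

\section{Introduction}

Let $A,C\in\mathbb{C}^{n\times n}$ be Hermitian, with $C$ indefinite. The 2D
eigenvalue problem (2DEVP) asks for $\mu,\lambda\in\mathbb{R}$ and
$x\in\mathbb{C}^n$ with
\begin{equation}\label{eq:2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1.
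\end{equation}
A solution $(\mu,\lambda,x)$ is a \emph{2D-eigentriplet} of $(A,C)$.
Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

Su, Lu and Bai \cite{I} introduced the 2DEVP and related it to the optimization
of the eigenvalues of $A-\mu C$. Plestenjak \cite{Ples} studies it in the wider
setting of bivariate pencils. In \cite{II}, Lu, Su and Bai proposed a Rayleigh
quotient iteration for \eqref{eq:2devp}, called 2DRQI; see also the journal
article \cite{SIMAX}. The iteration is derived from an approximation theorem for
2D Ritz triplets \cite[Theorem~2.1]{II}. Its stopping rule comes from a backward
error analysis \cite[Theorems~4.1 and 4.2]{II}, and its application to the minmax
of two Rayleigh quotients rests on \cite[Theorem~5.1]{II}.

We regard the approximation theorem as the central one, but we prove all four
theorems at full strength. No result of \cite{I,II,III} is assumed. The proofs
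differ from the earlier ones as follows.

\begin{itemize}
\item In \cite{II}, the proof of the approximation theorem is deferred to
\cite{III}. That paper analyzes the 2DRQI near a nonsingular 2D-eigentriplet,
using analytic eigencurves, canonical angles and the Davis--Kahan theorem. We
need none of these tools. After a choice of two phases the projected problem is
real, and every real solution of its two constraints gives a Ritz vector. It
remains to compare two unit vectors in one quadrant of the plane.

\item In \cite{II}, the backward error analysis uses two separate constructions
of perturbations, a case distinction for indefiniteness, and a mapping theorem
for Householder matrices. We replace these by one explicit family of
perturbations depending on a real parameter.

\item In \cite{II}, the proof of the minmax theorem splits into subcases and
invokes five theorems of \cite{I}, including formulas for one-sided derivatives
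of eigencurves. We use only the variational definition of the smallest
eigenvalue and a limit of unit vectors.
\end{itemize}
These comparisons refer to the proofs in \cite{II} and to the tools set up in
\cite[Sections~2 and 4]{III}. We have not made a line-by-line comparison with the
rest of \cite{III} or with \cite{SIMAX}. Borrowed ideas are credited after the
proofs in which they occur.

Section~\ref{sec:ritz} treats 2D Ritz triplets, Section~\ref{sec:back} the
backward error, and Section~\ref{sec:minmax} the minmax problem.
Section~\ref{sec:concl} concludes.

\section{2D Rayleigh quotient}\label{sec:ritz}

We recall the terminology of \cite{II} and then prove the approximation theorem.

\begin{definition}
Let $V$ have orthonormal columns. The pair $(A_V,C_V)=(V^HAV,V^HCV)$ is the
\emph{2D Rayleigh quotient} induced by $V$. If $C_V$ is indefinite and
$(\nu,\theta,z)$ is a 2D-eigentriplet of $(A_V,C_V)$, then $(\nu,\theta,Vz)$ is a
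\emph{2D Ritz triplet}.
\end{definition}

The next theorem is \cite[Theorem~2.1]{II}, with explicit constants and without
the assumption $\epsilon<1$ made there.

\begin{theorem}\label{thm:ritz}
Let $(\mu_*,\lambda_*,x_*)$ be a 2D-eigentriplet of $(A,C)$ and let $\gamma>0$.
Put
\[
M=A-\mu_*C-\lambda_*I,\qquad
\kappa=2\Big(1+\frac{\|M\|}{\gamma}\Big)\Big(1+\frac{2\|C\|}{\sqrt\gamma}\Big).
\]
Suppose that $V\in\mathbb{C}^{n\times2}$ has orthonormal columns and satisfies
\[
C_V=\diag(c_1,c_2),\qquad c_1c_2\le-\gamma,\qquad |(A_V)_{12}|\ge\gamma.
\]
Then, with $\epsilon=\dist(x_*,\Span\{V\})$, some 2D Ritz triplet
$(\nu,\theta,Vz)$ satisfies
\begin{equation}\label{eq:ritz}
|\nu-\mu_*|\le\frac{\kappa\|M\|}{\sqrt\gamma}\,\epsilon,\qquad
|\theta-\lambda_*|\le\kappa^2\|M\|\,\epsilon^2,\qquad
\|Vz-x_*\|\le\kappa\,\epsilon.
\end{equation}
\end{theorem}

\begin{proof}
Let $y=V^Hx_*$, so that $\|Vy-x_*\|=\epsilon$. Multiplying the columns of $V$ by
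unimodular scalars changes neither the hypotheses nor the Ritz triplets. Scale
the first column to make $y_1$ real, and then the second to make $a=(A_V)_{12}$
real. Now $A_V$, $C_V$ and $M_V=V^HMV$ are real, and $(M_V)_{12}=a$.

We first find a real unit vector $w$ with $Vw$ close to $x_*$. Since $Mx_*=0$,
the vector $M_Vy=V^HM(Vy-x_*)$ has norm at most $\|M\|\epsilon$. Its first entry
has imaginary part $a\imag y_2$. Hence $|\imag y_2|\le\|M\|\epsilon/\gamma$ and
\[
\|V\real y-x_*\|\le(1+\|M\|/\gamma)\,\epsilon.
\]
Write $\real y=tw$ with $t\ge0$ and $w\in\mathbb{R}^2$, $\|w\|=1$. Because
$|1-t|\le\|tVw-x_*\|$, we get
\begin{equation}\label{eq:d}
d:=\|Vw-x_*\|\le2(1+\|M\|/\gamma)\,\epsilon.
\end{equation}

Next we move $w$ onto the constraint. Choose $z\in\mathbb{R}^2$ with
\[
z_1^2=\frac{c_2}{c_2-c_1},\qquad z_2^2=\frac{c_1}{c_1-c_2},\qquad
z_1w_1\ge0,\qquad z_2w_2\ge0.
\]
Then $\|z\|=1$, $z^TC_Vz=0$ and $\|C_Vz\|^2=-c_1c_2\ge\gamma$. The number
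$q=w^TC_Vw$ equals $(Vw)^HC(Vw)-x_*^HCx_*$, so $|q|\le2\|C\|d$. As $w$ and $z$ are
unit vectors,
\[
q=(c_1-c_2)(w_1^2-z_1^2)=(c_2-c_1)(w_2^2-z_2^2).
\]
Using $|w_j+z_j|\ge|z_j|$, we obtain
\[
\|w-z\|^2\le\frac{q^2}{(c_1-c_2)^2}\Big(\frac1{z_1^2}+\frac1{z_2^2}\Big)
=\frac{q^2}{-c_1c_2}\le\frac{4\|C\|^2d^2}{\gamma}.
\]
By \eqref{eq:d}, the error $e=Vz-x_*$ satisfies
$\|e\|\le(1+2\|C\|/\sqrt\gamma)\,d\le\kappa\epsilon$.

Finally, $C_Vz$ and $z$ form an orthogonal basis of $\mathbb{R}^2$. Therefore
$A_Vz=\nu C_Vz+\theta z$ for some real $\nu,\theta$, and $(\nu,\theta,Vz)$ is a 2D
Ritz triplet. Moreover,
\[
(\nu-\mu_*)\,C_Vz+(\theta-\lambda_*)\,z=M_Vz=V^HMe.
\]
The two terms on the left are orthogonal. Thus
$\sqrt\gamma\,|\nu-\mu_*|\le\|M\|\|e\|$, and
$\theta-\lambda_*=(Vz)^HMe=e^HMe$ since $x_*^HM=0$. This proves \eqref{eq:ritz}.
\end{proof}

The vector $z$ is the explicit solution of the $2\times2$ 2DEVP found in
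\cite[Section~3]{I}. The identity $\theta-\lambda_*=e^HMe$ is the classical reason
for the second-order accuracy of a Rayleigh quotient \cite{Parlett}. Note that
the proof makes no assumption on the multiplicity of $\lambda_*$ or on the
nonsingularity of the triplet.

\section{Backward error analysis}\label{sec:back}

Fix an approximate 2D-eigentriplet $(\hmu,\hlam,\hx)$ with
$\hmu,\hlam\in\mathbb{R}$ and $\|\hx\|=1$, and set
\[
\gamma_A=\hx^HA\hx-\hlam,\qquad \gamma_C=\hx^HC\hx,\qquad
r=(A-\hmu C-\hlam I)\hx.
\]
Call a pair of Hermitian matrices $(\delta A,\delta C)$ \emph{admissible} if
$(\hmu,\hlam,\hx)$ satisfies \eqref{eq:2devp} for $(A+\delta A,C+\delta C)$, that
is, if
\begin{equation}\label{eq:adm}
(\delta A-\hmu\,\delta C)\hx=-r,\qquad \hx^H\delta C\,\hx=-\gamma_C.
\end{equation}
For $A\neq0$, the \emph{backward error} $\eta$ is the infimum of
$\max\{\|\delta A\|/\|A\|,\ \|\delta C\|/\|C\|\}$ over all admissible pairs. The
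following statement combines Theorems 4.1 and 4.2 of \cite{II}.

\begin{theorem}\label{thm:back}
There is an admissible pair for which $C+\delta C$ is indefinite. If $A\ne0$, then
\begin{equation}\label{eq:bounds}
\eta_1\le\eta\le\sqrt2\,\eta_1,\qquad\text{where}\quad
\eta_1=\max\Big\{\frac{|\gamma_A|}{\|A\|},\ \frac{|\gamma_C|}{\|C\|},\
\frac{\|r\|}{\|A\|+|\hmu|\|C\|}\Big\}.
\end{equation}
These bounds also hold if the infimum is restricted to pairs with $C+\delta C$
indefinite.
\end{theorem}

\begin{proof}
Write $r=(\gamma_A-\hmu\gamma_C)\hx+\rho u$, where $0\le\rho\le\|r\|$ and $u$ is a
unit vector orthogonal to $\hx$. (If $\rho=0$, any such $u$ will do; $n\ge2$
because $C$ is indefinite.) With $U=[\hx,\,u]$ and $t\in\mathbb{R}$, define
\begin{equation}\label{eq:family}
\delta A_t=-U\begin{bmatrix}\gamma_A&\rho+\hmu t\\ \rho+\hmu t&-\gamma_A\end{bmatrix}U^H,
\qquad
\delta C_t=-U\begin{bmatrix}\gamma_C&t\\ t&-\gamma_C\end{bmatrix}U^H.
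\end{equation}
The first columns of the two blocks give \eqref{eq:adm}. Also
$\det\big(U^H(C+\delta C_t)U\big)=-|u^HC\hx-t|^2$, so $C+\delta C_t$ is indefinite
for all but at most one $t$. This proves the first assertion.

Both blocks are real, symmetric and traceless, so
\begin{equation}\label{eq:norms}
\|\delta A_t\|^2=\gamma_A^2+(\rho+\hmu t)^2,\qquad
\|\delta C_t\|^2=\gamma_C^2+t^2.
\end{equation}
Let $s=\|A\|+|\hmu|\|C\|$ and $t_0=\pm\|C\|\rho/s$, with the sign that makes
$\hmu t_0\le0$. Then
\[
\frac{|\rho+\hmu t_0|}{\|A\|}=\frac{|t_0|}{\|C\|}=\frac{\rho}{s}\le\eta_1.
\]
Letting $t\to t_0$ in \eqref{eq:norms}, avoiding the exceptional value, gives
$\eta\le\sqrt2\,\eta_1$.

For any admissible pair, \eqref{eq:adm} implies $\hx^H\delta A\,\hx=-\gamma_A$.
Thus $|\gamma_A|\le\|\delta A\|$, $|\gamma_C|\le\|\delta C\|$ and
$\|r\|\le\|\delta A\|+|\hmu|\|\delta C\|$. Hence $\eta_1\le\eta$.
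\end{proof}

The lower bound is argued as in \cite{II}. The choice of $t_0$ shares the residual
between $A$ and $C$ in the same proportion as there, a device that goes back to
Rigal and Gaches \cite{RG}. The saving comes from the family \eqref{eq:family},
which settles existence, indefiniteness and size together. It also determines
$\eta$ exactly.

\begin{proposition}\label{prop:exact}
Let $A\neq0$ and $\rho=\|(I-\hx\hx^H)r\|$. Whether or not $C+\delta C$ is required
to be indefinite,
\[
\eta=\min_{t\in\mathbb{R}}\ \max\Bigg\{
\frac{\sqrt{\gamma_A^2+(\rho+\hmu t)^2}}{\|A\|},\
\frac{\sqrt{\gamma_C^2+t^2}}{\|C\|}\Bigg\}.
\]
\end{proposition}

\begin{proof}
The function of $t$ is continuous and tends to infinity with $|t|$, so the minimum
exists. It bounds $\eta$ from above by \eqref{eq:norms}. Conversely, given an
admissible pair, put $t=-\real(u^H\delta C\,\hx)$. By \eqref{eq:adm},
$\real(u^H\delta A\,\hx)=-(\rho+\hmu t)$. The components of $\delta A\,\hx$ and
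$\delta C\,\hx$ along $\hx$ and $u$ now show that $\|\delta A\|\ge\|\delta A_t\|$
and $\|\delta C\|\ge\|\delta C_t\|$.
\end{proof}

\begin{example}
Both constants in \eqref{eq:bounds} are optimal. If $\hmu=0$, the minimum in
Proposition~\ref{prop:exact} is attained at $t=0$, and $\eta=\eta_1$. For the other
extreme, take
\[
A=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
C=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix},\qquad
(\hmu,\hlam,\hx)=(1,0,e_1).
\]
Here $\|A\|=\|C\|=\sqrt2$, $\gamma_A=\gamma_C=1$ and $\rho=\|r\|=2$, so
$\eta_1=1/\sqrt2$. The minimum is attained at $t=-1$, and $\eta=1=\sqrt2\,\eta_1$.
\end{example}

\section{Application: minmax of Rayleigh quotients}\label{sec:minmax}

In this section $A,B\in\mathbb{C}^{n\times n}$ are arbitrary Hermitian matrices and
$C=A-B$. With $\rho_A(x)=x^HAx/x^Hx$ and $\rho_B(x)=x^HBx/x^Hx$, consider
\begin{equation}\label{eq:minmax}
\min_{x\ne0}\ \max\{\rho_A(x),\rho_B(x)\}.
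\end{equation}
Gaurav and Hari \cite{GH} related this problem to the maximization of
\[
g(\mu)=\lambda_{\min}(A-\mu C)=\min_{x\neq0}\big[(1-\mu)\rho_A(x)+\mu\rho_B(x)\big].
\]
The following form of the relation is \cite[Theorem~5.1]{II}.

\begin{theorem}\label{thm:minmax}
Let $x_A$ and $x_B$ be any eigenvectors for the smallest eigenvalues $\lambda_A$ of
$A$ and $\lambda_B$ of $B$.
\begin{enumerate}
\item[I.] If $\lambda_A\ge\rho_B(x_A)$, then $x_A$ solves \eqref{eq:minmax}.
\item[II.] If $\lambda_B\ge\rho_A(x_B)$, then $x_B$ solves \eqref{eq:minmax}.
\item[III.] In the remaining case, $g$ attains its maximum over $\mathbb{R}$. Let
$\mu_*$ be any maximizer, and let $V_{\mu_*}$ consist of the eigenvectors $x$ of
$A-\mu_*C$ for $g(\mu_*)$ that satisfy $x^HCx=0$. Then
{\rm(a)} $\mu_*\in[0,1]$,
{\rm(b)} $V_{\mu_*}$ is nonempty, and
{\rm(c)} every vector in $V_{\mu_*}$ solves \eqref{eq:minmax}.
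\end{enumerate}
\end{theorem}

\begin{proof}
A maximum dominates every convex combination, so
\begin{equation}\label{eq:weak}
\max\{\rho_A(x),\rho_B(x)\}\ge g(\mu)\qquad\text{for all }x\neq0,\ \mu\in[0,1].
\end{equation}
Any $x$ that gives equality for some $\mu\in[0,1]$ therefore solves
\eqref{eq:minmax}. In Case I equality holds at $(x_A,0)$, and in Case II at
$(x_B,1)$.

In Case III, inserting $x_A$ and $x_B$ in the definition of $g$ gives
\begin{align*}
g(\mu)&\le\lambda_A+\mu\,(\rho_B(x_A)-\lambda_A)<\lambda_A=g(0)&&\text{for }\mu<0,\\
g(\mu)&\le\lambda_B+(1-\mu)(\rho_A(x_B)-\lambda_B)<\lambda_B=g(1)&&\text{for }\mu>1.
\end{align*}
As $g$ is continuous, it attains its maximum, and (a) holds. Every
$x\in V_{\mu_*}$ has $\rho_A(x)=\rho_B(x)=g(\mu_*)$. This is equality in
\eqref{eq:weak}, and (c) follows.

For (b), let $M=A-\mu_*C-g(\mu_*)I$, which is positive semidefinite. For every real
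$t$ we have $\lambda_{\min}(M-tC)=g(\mu_*+t)-g(\mu_*)\le0$. Hence there is a unit
vector $x_t$ with
\[
0\le x_t^HMx_t\le t\,x_t^HCx_t.
\]
Let $x_+$ and $x_-$ be limit points of $x_t$ as $t\downarrow0$ and $t\uparrow0$.
Then $x_\pm^HMx_\pm=0$, so $x_\pm\in\ker M$, and
$x_-^HCx_-\le0\le x_+^HCx_+$. The unit sphere of the complex space $\ker M$ is
connected, so it contains a vector with $x^HCx=0$.
\end{proof}

The equality of the optimal value of \eqref{eq:minmax} with $\max_{[0,1]}g$ is the
Hermitian form of Yuan's lemma \cite[Lemma~2.3]{Yuan}. The limit argument for (b)
is adapted from the usual compactness proof of Finsler's lemma \cite{Finsler}; see
\cite{PT} for a survey of such results. The point here is that these elementary
steps give all of Theorem~\ref{thm:minmax} directly, whatever the multiplicities of
$\lambda_A$ and $\lambda_B$.

\section{Concluding remarks}\label{sec:concl}

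We have proved the four theorems of \cite{II} from the definitions. The Ritz
approximation theorem reduces to an estimate in a real plane, the backward error
to a minimization in one real variable, and the minmax theorem to the inequality
\eqref{eq:weak} and its case of equality. The proofs also supply explicit constants
in the first result and show that the constants in the second cannot be improved.
The local convergence of the 2DRQI requires, in addition, control of the subspaces
that the iteration generates. That question is the subject of \cite{III} and is not
addressed here.

\end{document}
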